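# ON THE RATE OF INFORMATION GAIN IN PRODUCT EXPERIMENTS WITH GIVEN SUBEXPERIMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a fixed finite parameter set, the worst pair of parameters determines the exponential rates of the deficiency and of the Shannon capacity. We find the limits of this principle for $k$-fold products with a growing number $n$ of parameters, assuming $\log\log n=o(k)$. The subexperiments with $m$ parameters determine the rates if and only if $\log n=o(k\log m)$. If $m\to\infty$ and $\log n/(2k\log m)\to\eta$, we obtain the exact joint range of the rates of two product experiments with equivalent subexperiments. It grows from the diagonal at $\eta=0$ to the whole unit square at $\eta=1$.

*Keywords:* deficiency, Shannon capacity, subexperiment, exponential rate, large deviations, approximate inclusion–exclusion

## 1 Introduction

The distance of an experiment $\mathcal E$ with $n$ parameters from complete information can be measured by its deficiency $\delta(\mathcal E)$, or by the gap $\log n-C(\mathcal E)$ of its Shannon capacity. For a sequence of experiments, the *rate* of such a loss is the limit of its $k$-th root. Krob and v. Weizsäcker [8, Corollary 5.6] showed that for fixed $n$ the two rates agree and are given by the worst pair of parameters. This holds for every sequence that identifies the parameter asymptotically. We ask how far the worst pair principle extends when $n$ grows with $k$, and what is gained by inspecting $m$ parameters at a time.

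For product experiments the principle goes back to Chernoff [3] and Torgersen [17]; see also [7]. It has since been established for many other information measures [19], [16]. Rameshwar and Weinberger [12] keep track of $n$ through a correction of order $\log(kn)$ in the exponent, which is negligible only if $\log n=o(k)$. For larger $n$, pairwise quantities still give bounds [9], [13]. The closest work on $m$-tuples is that of Linial and Nisan [10]. They showed that intersections of at most $m$ out of $n$ events determine the probability of the union up to a factor of order $1+n/m^2$, and no better. Their obstruction carries over to general experiments (remark 5.6): with $n=e^{Rk}$ parameters one has to inspect about $e^{Rk/2}$ of them at a time.

We show that products behave quite differently. Suppose that $\log\log n=o(k)$ and that $\mathcal E$ and $\mathcal F$, which may depend on $k$, have equivalent restrictions to every set of $m$ parameters. Then $\mathcal E^k$ and $\mathcal F^k$ must have the same rate precisely when
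$$\log n=o(k\log m).$$
Thus for $n=e^{Rk}$ any $m\to\infty$ suffices, however slowly it grows, and no bounded $m$ does. For fixed $m$ and $R$ the largest difference of the rates is $(1+o(1))\,R\log\log m/(2\log m)$ as $m\to\infty$.

The main result describes what happens beyond the threshold. For $\rho\in[0,1]$ and $\eta\in[0,\infty]$ put
$$\Lambda_\eta(\rho)=\Big(\frac{\rho}{1-\eta}\Big)^{1-\eta}\Big(\frac{1-\rho}{\eta}\Big)^{\eta}\ \text{ if }\rho+\eta<1,\qquad \Lambda_\eta(\rho)=1\ \text{ otherwise},$$
with $\Lambda_0(\rho)=\rho$. If in addition $m\to\infty$ and $\log n/(2k\log m)\to\eta$, the possible pairs of rates of $\mathcal E^k$ and $\mathcal F^k$ form exactly the set
$$\mathcal R(\eta)=\{(\rho_0,\rho_1)\in[0,1]^2:\ \rho_1\le\Lambda_\eta(\rho_0),\ \rho_0\le\Lambda_\eta(\rho_1)\}.\tag{1}$$
This is true for the deficiency and for the capacity gap, without assumptions on the observation spaces or the likelihood ratios.

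Several ingredients are borrowed. The passage to polynomials in one variable comes from [10], and the interpolation nodes in our examples are adapted from Špalek [15]. We exchange observations one at a time in Lindeberg's manner; a related use of moment expansions occurs in the interpolation method for spin systems [5]. Proposition 4.3 combines the change of measure behind the sphere packing bound with conditionally independent copies, as in decoupling theory [4].

Section 2 expresses the relevant functionals through a random set of candidates. Section 3 supplies two lemmas on polynomials. Section 4 estimates the effect of exchanging or adding observations. The main results are proved in Section 5.

**Notations.** An experiment $\mathcal E=\{P_1,\dots,P_n\}$, $n\ge2$, has densities $p_i$ with respect to a probability measure $\mu$. We write $\mathcal E\otimes\mathcal F$ for the product of experiments with the same parameter set, and $\mathcal E^k$ for the $k$-fold product; $\mathcal E^0$ is trivial. For a prior $\lambda\in Prob_n$ and a function $f$ on $Prob_n$, the $f$-similarity $H_f(\mathcal E,\lambda)$ is the expected value of $f$ at the posterior, as in [8]. The function $b(z)=1-\max_iz_i$ gives the Bayes risk, and $\delta(\mathcal E)=2\max_\lambda H_b(\mathcal E,\lambda)$ by [18, p. 255]. The capacity $C(\mathcal E)$ is the maximal mutual information between parameter and observation. Logarithms are natural, $h$ is the binary entropy and $D$ the Kullback–Leibler divergence.

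## 2 Subexperiments and candidate sets

Two experiments with the same finite parameter set are equivalent if, under the uniform prior, their posteriors have the same law. Then $\int f(p_1,\dots,p_n)\,d\mu$ is the same for both whenever $f$ is continuous and positively homogeneous. Equivalence is preserved by products. See [18].

**Definition 2.1** *Let $m\ge2$. Two experiments with the same parameter set are **$m$-equivalent** if their restrictions to every set of at most $m$ parameters are equivalent.*

The following consequence of standard bounds reduces the capacity to a Bayes risk.

**Lemma 2.2** *Let $t=H_b(\mathcal E,\lambda_{unif})$. For every $k\ge2$,*
$$t\le\log n-C(\mathcal E)\le(1+k+\log n)\,t^{1-1/k}.$$
*Hence $\sqrt[k]{\log n-C(\mathcal E)}-\sqrt[k]{t}\to0$ uniformly in $\mathcal E$ if $\log\log n=o(k)$.*

Proof: We have $\int\max_ip_i\,d\mu=n(1-t)$. Following Shtarkov [14], let $\bar P$ have density proportional to $\max_ip_i$. Then $C(\mathcal E)\le\max_iD(P_i\|\bar P)\le\log(n(1-t))$, which gives the first inequality. Fano's inequality gives $\log n-C(\mathcal E)\le h(t)+t\log n$, and $h(t)\le t+kt^{1-1/k}$. For the last assertion use $0\le y^{1-1/k}-y\le1/k$ on $[0,1]$. *q.e.d.*

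**Definition 2.3** *Draw $\theta$ from $\lambda$, then $X$ from $P_\theta$, and then $U$ uniformly from $(0,\lambda_\theta p_\theta(X))$. The **candidate set** is*
$$S=\{i:\lambda_ip_i(X)>U\}.$$
*We put $N=|S|$ and $K=|\{i\in S:i<\theta\}|$.*

The joint density of $(\theta,X,U)$ at $(i,x,u)$ is $\mathbf 1\{0<u<\lambda_ip_i(x)\}$. Given $(X,U)$, the parameter is therefore uniform on $S$, and $K$ is uniform on $\{0,\dots,N-1\}$.

For a real function $\Phi$ on $[0,\infty)$ let
$$g_\Phi(z)=\sum_{r=1}^n\Phi(r-1)\,z_{(r)},$$
where $z_{(1)}\ge\dots\ge z_{(n)}$ are the ordered coordinates of $z$. We abbreviate $H_{g_\Phi}$ by $H_\Phi$. This is a guessing functional in the sense of Massey [11] and Arikan [1]. It is linear and monotone in $\Phi$, and $\Phi=\mathbf 1_{[1,\infty)}$ gives $H_b$.

**Lemma 2.4** *a) For every numbering of the parameters, $H_\Phi(\mathcal E,\lambda)=\mathbb E\,\Phi(K)$. In particular,*
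$$\tfrac12\mathbb P(N\ge2)\le H_b(\mathcal E,\lambda)=\mathbb P(K\ge1)\le\mathbb P(N\ge2).\tag{2}$$
*b) If $Q$ is a polynomial of degree at most $m-1$, then for each prior and each $r$ the number $\mathbb E[Q(K);\theta=r]$ is the same for $m$-equivalent experiments.*

Proof: a) For $z\in\mathbb R_+^n$ we have
$$g_\Phi(z)=\int_0^\infty\sum_{r=1}^{|\{i:z_i>u\}|}\Phi(r-1)\,du.$$
Insert $z_i=\lambda_ip_i(x)$ and integrate with respect to $\mu$.

b) On $\{\theta=r\}$ we have $K=\sum_{i<r}\mathbf 1\{i\in S\}$. So the expectation is a fixed linear combination of the numbers
$$\mathbb P(\theta=r,\ J\subset S)=\int\min_{i\in J\cup\{r\}}\lambda_ip_i\,d\mu,\qquad |J|\le m-1.$$
These agree for $m$-equivalent experiments. *q.e.d.*

**Example 2.5** Let $\nu$ be a probability measure on $[0,1]$. In the experiment $\mathcal S_n(\nu)$ a hidden number $\xi$ is drawn from $\nu$. One observes a set $A$ which contains the true parameter, and each other parameter independently with probability $\xi$. Thus
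$$P_i\{A\}=\mathbf 1\{i\in A\}\int\xi^{|A|-1}(1-\xi)^{n-|A|}\,\nu(d\xi).$$
For the restriction to a set $J$, the statistic $A\cap J$ is sufficient and yields $\mathcal S_{|J|}(\nu)$. Hence measures with the same moments up to order $m-1$ give $m$-equivalent experiments.

In the $k$-fold product with the uniform prior, $S$ is the intersection of the observed sets. Given $y=\xi_1\cdots\xi_k$, the event $\{N\ge2\}$ has probability $1-(1-y)^{n-1}$. This function of $y$ is increasing, concave, at most $ny$, and at least $1/2$ at $y=1/n$. By (2),
$$\tfrac14\,\mathbb E\min(1,n\xi_1\cdots\xi_k)\le H_b(\mathcal S_n(\nu)^k,\lambda_{unif})\le\mathbb E\min(1,n\xi_1\cdots\xi_k).\tag{3}$$
A uniform guess from $S$ is a Bayes rule with constant risk. So the deficiency is twice the Bayes risk in (3).

## 3 Some facts about polynomials

Let $\mathcal C_c$ be the class of functions $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$ and
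$$\Phi(x)\le\Phi(tx)\le t^c\,\Phi(x)\qquad(x>0,\ t\ge1).\tag{4}$$
We use Jackson's theorem [2, ch. 4] in the following form. If $\psi\in C^p[-1,1]$ and $d>p$, then some polynomial of degree at most $d$ is uniformly within $J_p\,d^{-p}\|\psi^{(p)}\|_\infty$ of $\psi$, where $J_p$ depends only on $p$.

**Lemma 3.1** *Let $c\ge1$ and $0<\zeta<1$. There is $m_0$ such that the following holds for $m\ge m_0$ and $M=m^{2\zeta}$. For all $\Phi\in\mathcal C_c$ and $r>0$ there is a polynomial $Q$ of degree at most $m-1$ with*
$$\Phi\big(\max(x,r/M)\big)\le Q(x)\le e^{1/\log m}\,\Phi\big(\max(x,r/M)\big)\qquad(0\le x\le r).$$

Proof: Leaving aside $\Phi\equiv0$, we may rescale so that $r=1$ and $\Phi(1/M)=1$. The function $\varphi(x)=\Phi(\max(x,1/M))$ is at least 1 and satisfies (4). Put $v=m^{-(1-\zeta)/2}$ and $\sigma=\sqrt{v/M}$. Fix a smooth probability density $\chi$ with support in $[0,1]$ and define
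$$G(z)=\int\varphi(e^{z+vy})\chi(y)\,dy,\qquad\psi(t)=G\big(\log(t^2+\sigma^2)\big).$$
Since $t^2+\sigma^2\le e^v\max(t^2,1/M)$, we have
$$\varphi(t^2)\le\psi(t)\le e^{2cv}\varphi(t^2).$$

Moving the derivatives onto $\chi$ gives $|G^{(i)}(z)|\le\|\chi^{(i)}\|_1v^{-i}(6M)^c$ for $z\le\log2$. The $i$-th derivative of $\log(t^2+\sigma^2)$ is bounded by $2(i-1)!\,\sigma^{-i}$. By the chain rule, $|\psi^{(p)}|\le C_p(6M)^c(v\sigma)^{-p}$ on $[-1,1]$, with $C_p$ depending only on $p$.

Now $mv\sigma=m^{(1-\zeta)/4}$. Choose $p$ with $p(1-\zeta)/4\ge2c+1$. Jackson's theorem gives a polynomial of degree at most $2m-1$ within $O(1/m)$ of $\psi$, uniformly in $\Phi$. For large $m$ the error is at most $v$. As $\psi$ is even, the same holds for the even part $Q_0(t^2)$ of this polynomial. Then $Q=Q_0+v$ has degree at most $m-1$ and satisfies $\varphi\le Q\le(e^{2cv}+2v)\varphi$ on $[0,1]$. The last factor is at most $e^{1/\log m}$ for large $m$. *q.e.d.*

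The next lemma shows that the scale $m^{-2}$ cannot be improved. It is a variant of the dual polynomial in [15], where the underlying idea is attributed to Buhrman and Szegedy.

**Lemma 3.2** *Let $m\ge2$ and $0<\gamma\le1/2$. There are probability measures $\nu_0,\nu_1$ on $\{0,\gamma,1,4,\dots,(m-1)^2\}$ which have the same moments up to order $m-1$ and satisfy*
$$\nu_0\{0\}\ge1-7\gamma,\qquad\nu_1\{0\}=0.$$

Proof: Let $d=m-1$. For polynomials of degree at most $d$, Lagrange interpolation gives $Q(0)=a_*Q(\gamma)+\sum_{i=1}^da_iQ(i^2)$. Here $a_*=\prod_ii^2/(i^2-\gamma)>0$ and
$$|a_i|=\frac{\gamma}{i^2-\gamma}\prod_{j\ne i}\frac{j^2}{|j^2-i^2|}=\frac{\gamma}{i^2-\gamma}\cdot\frac{2\,(d!)^2}{(d-i)!\,(d+i)!}\le\frac{4\gamma}{i^2}.$$
Consider the signed measure with masses $-1$ at $0$, $a_*$ at $\gamma$ and $a_i$ at $i^2$. It annihilates these polynomials, so its positive and negative parts have equal mass. Normalize them to obtain $\nu_1$ and $\nu_0$, and use $\sum_i|a_i|\le7\gamma$. *q.e.d.*

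## 4 Exchanging and adding observations

We first replace one observation from $\mathcal E$ by one from $\mathcal F$. The estimate does not involve the number of parameters.

**Proposition 4.1** *Let $c,\zeta,m,M$ be as in lemma 3.1. Let $\Phi\in\mathcal C_c$ and write $\Phi^*(x)=\Phi(x/M)$. If $\mathcal E$ and $\mathcal F$ are $m$-equivalent, then for every experiment $\mathcal G$ with the same parameter set and every prior $\lambda$,*
$$H_\Phi(\mathcal G\otimes\mathcal E,\lambda)\le e^{1/\log m}\big[H_{\Phi-\Phi^*}(\mathcal G\otimes\mathcal F,\lambda)+H_{\Phi^*}(\mathcal G,\lambda)\big].$$

Proof: Since $\Phi$ is nondecreasing,
$$\Phi\big(\max(x,r/M)\big)\le\Phi(x)-\Phi^*(x)+\Phi^*(r)\qquad(0\le x\le r).\tag{5}$$
Suppose first that $\mathcal G$ is trivial. Number the parameters so that $\lambda_1\ge\dots\ge\lambda_n$. On $\{\theta=r+1\}$ we have $0\le K\le r$. For $r\ge1$ take $Q$ from lemma 3.1. Lemma 2.4 b) and (5) give
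$$\begin{aligned}\mathbb E_{\mathcal E}[\Phi(K);\theta=r+1]&\le\mathbb E_{\mathcal F}[Q(K);\theta=r+1]\\&\le e^{1/\log m}\big(\mathbb E_{\mathcal F}[(\Phi-\Phi^*)(K);\theta=r+1]+\lambda_{r+1}\Phi^*(r)\big).\end{aligned}$$
For $r=0$ the first and last expressions vanish. Summing over $r$ yields
$$H_\Phi(\mathcal E,\lambda)\le e^{1/\log m}\big[H_{\Phi-\Phi^*}(\mathcal F,\lambda)+g_{\Phi^*}(\lambda)\big].$$
For general $\mathcal G$, apply this with the posterior from $\mathcal G$ as prior and take expectations. *q.e.d.*

The second term in proposition 4.1 has lost an observation. We therefore need to control $\mathcal F^{k-j}$ in terms of $\mathcal F^k$. For the rest of the paper, $N_l$ denotes the size of the candidate set of $\mathcal F^l$ under the prior in question.

**Lemma 4.2** *For $0<\alpha\le1$ and $l,j\ge0$,*
$$\mathbb P(N_l\ge2)\le n\alpha^l+4\alpha^{-2j}H_b(\mathcal F^{l+j},\lambda).$$

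Proof: Let $p_i$ be the densities of $\mathcal F$. Call $i\ne i'$ close if $\int\sqrt{p_ip_{i'}}\,d\mu\ge\alpha$. If they are not close, then $\mathbb P(\theta=i,\ i'\in S)\le\sqrt{\lambda_i\lambda_{i'}}\,\alpha^l$. So the probability that $S\setminus\{\theta\}$ contains an element not close to $\theta$ is at most $n\alpha^l$.

Now condition on the first $l$ observations and on $U$, and suppose that $|S|\ge2$. Let $T$ consist of those elements of $S$ which are close to all the others. Let $e_i$ be the conditional error probability, given $\theta=i$, of a Bayes rule for $\mathcal F^{l+j}$. For $i\in T$ and $i'\in S\setminus\{i\}$, the Cauchy–Schwarz inequality gives
$$e_i+e_{i'}\ge\int\min(p_i^{\otimes j},p_{i'}^{\otimes j})\,d\mu^{j}\ge\alpha^{2j}/2.$$
Choose $i\mapsto i'$ to be a permutation of $S$ without fixed points and sum over $T$. This gives $\sum_{i\in S}e_i\ge|T|\alpha^{2j}/4$. Since $\theta$ is uniform on $S$, we obtain
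$$H_b(\mathcal F^{l+j},\lambda)\ge\tfrac14\alpha^{2j}\,\mathbb P(N_l\ge2,\ \theta\in T).$$
The two estimates prove the lemma. *q.e.d.*

For large candidate sets there is an estimate without loss in the exponent. Its idea is that the missing $j$ observations can imitate the earlier ones. They then cost the same probability per observation, and they carry too little information to single out one candidate.

**Proposition 4.3** *Let $\zeta,\rho\in(0,1)$ and $\varepsilon>0$. There is $k_0$ such that for $k\ge k_0$ the conditions*
$$W\ge2,\qquad n\le W^{\zeta k},\qquad H_b(\mathcal F^k,\lambda)\le\rho^k$$
*imply*
$$\mathbb P(N_{k-j}\ge kW^j)\le e^{\varepsilon k}\rho^{k-j}\qquad(0\le j\le k).$$

Proof: For $j=0$ use (2). Suppose that there are counterexamples with $j\ge1$ along a sequence $k\to\infty$. Passing to a subsequence, we may assume that $j$ is constant or that $j\to\infty$. Put $j'=j$ in the first case and $j'=j+\lceil j^{3/4}\rceil$ in the second. Write
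$$l=k-j,\qquad L=kW^j,\qquad\pi=\mathbb P(N_l\ge L)>e^{\varepsilon k}\rho^l.$$
Then $L\le n$, so $l\ge(1-\zeta)k$ and $\log(n/L)\le\zeta l\log W$. Fix $\zeta'\in(\zeta,1)$.

*Step 1: Two ways to continue the sample.* Let $\tilde{\mathbb P}$ be the law of $\omega=(\theta,X,U)$, $X=(X_1,\dots,X_l)$, conditioned on $\{N_l\ge L\}$. Under this law, let $\kappa_t$ be the conditional $\mu$-density of $X_t$ given $(\theta,X_1,\dots,X_{t-1})$, and let $\bar\kappa_t$ be its conditional density given $(X_1,\dots,X_{t-1})$.

Extend $\tilde{\mathbb P}$ by pairs $(\tau_a,Y_a)$, $1\le a\le j'$, which are independent given $\omega$. Here $\tau_a$ is uniform on $\{1,\dots,l\}$ and $Y_a$ has density $\kappa_{\tau_a}$. Define $\mathbb P^*$ in the same way, except that $Y_a$ has density $p_\theta$. The conditioned law of $\omega$ has divergence $\log(1/\pi)$ from the original one. So the chain rule gives
$$D(\tilde{\mathbb P}\|\mathbb P^*)=\frac{j'}{l}\sum_{t=1}^l\tilde{\mathbb E}\log\frac{\kappa_t(X_t)}{p_\theta(X_t)}\le\frac{j'}{l}\log\frac1\pi\le j'\log\frac1\rho.$$

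Let $\hat\theta$ be a nonrandomized Bayes rule for $\mathcal F^k$. Let $A$ be the event that $\hat\theta(X,Y_J)\ne\theta$ for some $j$-element set $J\subset\{1,\dots,j'\}$. Then
$$\mathbb P^*(A)\le\binom{j'}{j}\frac{\rho^k}{\pi}\le\binom{j'}{j}e^{-\varepsilon k}\rho^j.$$
The data processing inequality gives $\tilde{\mathbb P}(A)\log(1/\mathbb P^*(A))\le D(\tilde{\mathbb P}\|\mathbb P^*)+\log2$. Hence
$$\tilde{\mathbb P}(A)\Big(\varepsilon k+j\log\frac1\rho-\log\binom{j'}{j}\Big)\le j'\log\frac1\rho+\log2.\tag{6}$$

*Step 2: The information in the new observations.* Put
$$\iota_t=\log\frac{\kappa_t(X_t)}{\bar\kappa_t(X_t)},\qquad I_a=\log\frac{\kappa_{\tau_a}(Y_a)}{\bar\kappa_{\tau_a}(Y_a)}.$$
The law of $I_a$ is the average of the laws of the $\iota_t$. Since $\tilde{\mathbb E}e^{-\iota_t}\le1$, the negative part of $\iota_t$ has first and second moments at most 1.

Let $\tilde\lambda$ be the law of $\theta$ under $\tilde{\mathbb P}$. The sum of the $\iota_t$ is the logarithm of the ratio of the $\tilde{\mathbb P}$-posterior probability of $\theta$ to $\tilde\lambda_\theta$. Given $(X,U)$, the parameter is still uniform on $S$, so this posterior probability is at most $1/L$. Therefore
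$$\sum_{t=1}^l\iota_t\le\zeta l\log W+Z,\qquad Z=\log^+\frac1{n\tilde\lambda_\theta},\qquad\tilde{\mathbb E}Z\le1.\tag{7}$$
In particular,
$$\tilde{\mathbb E}I_a^+\le\zeta\log W+2.\tag{8}$$

Let $B_J$ be the event $\sum_{a\in J}I_a\le\zeta'\log L$, and let $B$ be the union of the $B_J$ with $|J|=j$. Condition on $X$, $U$ and the $\tau_a$. Each value of $\theta$ has probability at most $1/L$. On $B_J$, the density of $Y_J$ given $\theta$ is at most $L^{\zeta'}\prod_{a\in J}\bar\kappa_{\tau_a}$, which does not depend on $\theta$. The sets $\{y:\hat\theta(X,y)=i\}$ are disjoint. It follows that $\tilde{\mathbb P}(B_J,\ \hat\theta(X,Y_J)=\theta)\le L^{\zeta'-1}$, and so
$$\tilde{\mathbb P}(A)\ge\tilde{\mathbb P}(B)-\binom{j'}{j}L^{\zeta'-1}=\tilde{\mathbb P}(B)-o(1).\tag{9}$$
Here we used $L\ge k2^j$ and the fact that $\log\binom{j'}{j}$ is zero in the first case and $o(j)$ in the second.

*Step 3: Constant $j$.* By (8), $\tilde{\mathbb E}\sum_aI_a^+\le\zeta\log L$ for large $k$. Markov's inequality gives $\tilde{\mathbb P}(B)\ge1-\zeta/\zeta'$. By (9) the left side of (6) tends to infinity. Its right side is constant, a contradiction.

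*Step 4: $j\to\infty$.* Truncate at $y=j^{1/3}\log W$ and let
$$\bar I=\tilde{\mathbb E}[\min(I_1,y)\mid\omega]=\frac1l\sum_{t=1}^l\tilde{\mathbb E}[\min(\iota_t,y)\mid\theta,X_1,\dots,X_{t-1}].$$
Consider the two variables
$$\frac1l\sum_t\min(\iota_t,y)-\bar I\qquad\text{and}\qquad\frac1{j'}\sum_a\min(I_a,y)-\bar I.$$
The first is an average of martingale differences. The second is an average of conditionally independent centred variables. Since $l\ge(1-\zeta)j$, both have second moment $O((y^2+1)/j)=o(\log^2W)$. Together with (7), this shows that with probability tending to 1,
$$\frac1{j'}\sum_a\min(I_a,y)\le\zeta'\log W.$$

By (8), the expected number of indices with $I_a>y$ is $O(j^{2/3})$. So with probability tending to 1 there are at most $j'-j$ of them. In that event the $j$ smallest $I_a$ are not affected by the truncation, and their average is at most the displayed average. Thus $\tilde{\mathbb P}(B)\to1$, and $\tilde{\mathbb P}(A)\to1$ by (9). Dividing (6) by $k$ gives $\varepsilon\le o(1)$, again a contradiction. *q.e.d.*

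## 5 The joint range of the rates

We begin with the bound that holds for all pairs of experiments.

**Theorem 5.1** *For every $\zeta\in[\frac34,1)$ there is $m_0$ with the following property. Let $m\ge m_0$, and let $\eta,\rho\ge1/m$ satisfy $\eta+\rho<1$ and $\rho\le1-1/\log m$. For infinitely many $k$, let $\mathcal E_k$ and $\mathcal F_k$ be $m_k$-equivalent experiments with $n_k$ parameters and let $\lambda^{(k)}$ be a prior. Assume*
$$m_k\ge m,\qquad n_k\le m_k^{2\zeta^3\eta k},\qquad\log\log n_k=o(k),\qquad H_b(\mathcal F_k^k,\lambda^{(k)})\le\rho^k.$$
*Then*
$$\limsup_k\sqrt[k]{H_b(\mathcal E_k^k,\lambda^{(k)})}\le e^{1/\log m}\Lambda_\eta(\rho).$$

Proof: Let $c=4/(1-\zeta)$ and take $m_0$ from lemma 3.1 for the class $\mathcal C_{c+2}$. We suppress the prior and the index $k$ of $\mathcal E_k,\mathcal F_k,n_k$. Put
$$M=m_k^{2\zeta},\qquad V=M^{1-\rho},\qquad W=V^\zeta,\qquad\beta=\frac{\eta\rho}{(1-\eta)(1-\rho)}.$$
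The assumptions give $M\ge m$ and $V\ge e$, and
$$W\ge2,\qquad n\le W^{\zeta k}\le V^k,\qquad\rho V^2\ge1.\tag{10}$$
For the last inequality, note that $V^2\ge m$ if $\rho\le1/2$. Since $m^{-2}\le\beta<1$, we can write $\beta=M^{-s}$ with $0<s\le2$.

*Step 1: Test functions.* Let $w(y)=y^c$ for $y\le1$ and $w(y)=1+c\log y$ for $y\ge1$. For integers $j$ define
$$\Phi_j(x)=x^s\,w(x/V^j).$$
These functions belong to $\mathcal C_{c+2}$. The map $t\mapsto w(e^t)$ is convex, so
$$w(yM^{-\rho})\le(1-\rho)w(y)+\rho\,w(y/M).$$
Take $y=x/V^j$ and multiply by $\beta x^s$. This gives $\Phi_{j-1}^*\le\beta(1-\rho)\Phi_j+\rho\Phi_j^*$. As $\rho+\beta(1-\rho)=\rho/(1-\eta)$, we obtain
$$\rho(\Phi_j-\Phi_j^*)+\Phi_{j-1}^*\le\frac{\rho}{1-\eta}\,\Phi_j.\tag{11}$$
Both summands on the left are nonnegative.

*Step 2: Exchanging all observations.* For $0\le t\le k$ let
$$\Sigma_t=\sum_{j=0}^t\rho^{-(t-j)}H_{\Phi_j}(\mathcal E^{k-t}\otimes\mathcal F^{t-j}).$$
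For $t<k$, apply proposition 4.1 to one factor $\mathcal E$ in each term. Collect the resulting terms that belong to the experiment $\mathcal E^{k-t-1}\otimes\mathcal F^{t+1-j}$. Apart from the factor $e^{1/\log m_k}$, their test functions add up to $\rho^{-(t+1-j)}$ times the left side of (11), with one summand missing if $j=0$ or $j=t+1$. Hence
$$\Sigma_t\le e^{1/\log m}\frac{\rho}{1-\eta}\,\Sigma_{t+1}.$$
Since $\Phi_0\ge1$ on $[1,\infty)$, it follows that
$$H_b(\mathcal E^k)\le\Sigma_0\le\Big(e^{1/\log m}\frac{\rho}{1-\eta}\Big)^k\sum_{j=0}^k\rho^{-(k-j)}H_{\Phi_j}(\mathcal F^{k-j}).\tag{12}$$

*Step 3: Restoring the lost observations.* Let $l=k-j$. We have $K<N_l\le n$, $w(y)\le y^c$ and $(W/V)^c=V^{-4}$. So lemma 2.4 a) gives
$$H_{\Phi_j}(\mathcal F^l)\le n^s\Big[(1+c\log n)\,\mathbb P(N_l\ge kW^j)+k^cV^{-4j}\,\mathbb P(N_l\ge2)\Big].$$
By (10) and proposition 4.3, the first probability is at most $e^{o(k)}\rho^l$, uniformly in $j$. Lemma 4.2 with $\alpha=\rho/V$, together with (10), gives
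$$V^{-4j}\,\mathbb P(N_l\ge2)\le\rho^l\big(V^{-3j}+4(\rho V^2)^{-j}\big)\le5\rho^l.$$
The sum in (12) is therefore at most $n^se^{o(k)}\le\beta^{-\eta k}e^{o(k)}$. Finally, $\beta^{-\eta}\rho/(1-\eta)=\Lambda_\eta(\rho)$. *q.e.d.*

The function $\Lambda$ is also the rate of a binomial tail. For $\rho>0$ and nonnegative $x_k\to x\in[0,\infty]$, Stirling's formula gives
$$\sqrt[k]{\mathbb P\{Bin(k,1-\rho)\le x_kk\}}\longrightarrow\Lambda_x(\rho).\tag{13}$$
This suggests the extremal examples. In both experiments an observation is useless with probability $\rho$. A useful observation nearly always reveals the parameter in $\mathcal F$. In $\mathcal E$ it retains each wrong candidate with probability at least $\gamma/m^2$. Subexperiments with $m$ parameters cannot detect this difference.

**Proposition 5.2** *Let $n,m\ge2$, $0<\gamma\le1/2$ and $0<\rho\le1$. There are pairs of $m$-equivalent experiments $\mathcal E(q),\mathcal F(q)$, $0\le q\le1-\rho$, of the type in example 2.5, such that for every $k$ and the uniform prior*

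*a) $\frac14\rho^k\le H_b(\mathcal F(q)^k)\le(\rho+7\gamma)^k$;*

*b) $\mathcal E(0)=\mathcal F(0)$, and $H_b(\mathcal E(q)^k)$ is continuous in $q$;*

*c) $H_b(\mathcal E(1-\rho)^k)\ge\frac14\,\mathbb P\{Bin(k,1-\rho)\le\log n/\log(m^2/\gamma)\}$.*

Proof: Let $\xi$ equal 1 with probability $\rho$ and 0 with probability $1-\rho-q$. With the remaining probability $q$, draw $m^2\xi$ from a measure of lemma 3.2, using $\nu_1$ for $\mathcal E(q)$ and $\nu_0$ for $\mathcal F(q)$. The moments agree up to order $m-1$, so the experiments are $m$-equivalent. Part b) is clear.

For $\mathcal F(q)$ we have $\mathbb P(\xi>0)\le\rho+7\gamma$, so a) follows from (3). For $\mathcal E(1-\rho)$, the product $\xi_1\cdots\xi_k$ is at least $(\gamma/m^2)^j$, where $j$ is the number of draws from $\nu_1$. So c) also follows from (3). *q.e.d.*

From now on $\mathcal L$ denotes any one of the three losses
$$\delta(\mathcal E),\qquad\log n-C(\mathcal E),\qquad H_b(\mathcal E,\lambda_{unif}).$$
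Given sequences $n_k,m_k\ge2$, let $\mathcal R_k$ be the set of all pairs
$$\Big(\sqrt[k]{\mathcal L(\mathcal F^k)},\ \sqrt[k]{\mathcal L(\mathcal E^k)}\Big),$$
where $\mathcal E$ and $\mathcal F$ are $m_k$-equivalent experiments with $n_k$ parameters. Let $\Delta_k=\sup\{|\rho_1-\rho_0|:(\rho_0,\rho_1)\in\mathcal R_k\}$.

**Theorem 5.3** *Suppose that $\log\log n_k=o(k)$, $m_k\to\infty$ and*
$$\frac{\log n_k}{2k\log m_k}\longrightarrow\eta\in[0,\infty].$$
*Then, for each of the three losses, $\mathcal R_k$ converges in Hausdorff distance to the set $\mathcal R(\eta)$ in (1).*

Proof: The sets $\mathcal R_k$ are symmetric, and they are uniformly bounded by lemma 2.2. Suppose that points of $\mathcal R_k$, given by $\mathcal F_k$ and $\mathcal E_k$, converge to $(\rho_0,\rho_1)$ along a subsequence. The limit lies in $[0,1]^2$. If $\mathcal L=\delta$, let $\lambda^{(k)}$ be least favourable for $\mathcal E_k^k$. Otherwise take the uniform prior and use lemma 2.2. In each case
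$$\sqrt[k]{H_b(\mathcal E_k^k,\lambda^{(k)})}\to\rho_1,\qquad\limsup_k\sqrt[k]{H_b(\mathcal F_k^k,\lambda^{(k)})}\le\rho_0.\tag{14}$$

We claim that $\rho_1\le\Lambda_\eta(\rho_0)$. This is trivial if $\rho_0+\eta\ge1$. Otherwise choose $\rho>\rho_0$ and $\eta'>\eta$ with $\rho+\eta'<1$, and then $\zeta\in[\frac34,1)$ with $\zeta^3\eta'>\eta$. Theorem 5.1 applies with arbitrarily large $m$ and gives $\rho_1\le\Lambda_{\eta'}(\rho)$. Letting $\rho\downarrow\rho_0$ and $\eta'\downarrow\eta$ proves the claim. By symmetry, every cluster point lies in $\mathcal R(\eta)$.

Conversely, let $0<\rho_0\le\rho_1\le\Lambda_\eta(\rho_0)$. Apply proposition 5.2 with $\rho=\rho_0$ and $\gamma=1/\log m_k$. By example 2.5 and lemma 2.2 it suffices to consider the Bayes risk. Its $k$-th root for $\mathcal F(q)^k$ tends to $\rho_0$, uniformly in $q$. The root for $\mathcal E(q)^k$ tends to $\rho_0$ at $q=0$. At $q=1-\rho_0$ its lower limit is at least $\Lambda_\eta(\rho_0)$, by (13). The intermediate value theorem provides $q_k$ for which it tends to $\rho_1$.

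Thus $(\rho_0,\rho_1)$ is a limit of points of $\mathcal R_k$. Such pairs and their reflections are dense in the compact set $\mathcal R(\eta)$. *q.e.d.*

The next result includes bounded $m_k$. For $m_k=2$ it says that, outside the range $\log n_k=o(k)$, no formula in terms of dichotomies can give the rate for all product experiments.

**Corollary 5.4** *Let $n_k,m_k\ge2$ and $\log\log n_k=o(k)$. For each of the three losses,*
$$\Delta_k\to0\quad\Longleftrightarrow\quad\log n_k=o(k\log m_k).$$

Proof: Passing to subsequences, we may assume that $\log n_k/(2k\log m_k)\to\eta\in[0,\infty]$, and that $m_k$ is constant or tends to infinity. We have to show that $\Delta_k\to0$ if $\eta=0$, and that $\liminf\Delta_k>0$ otherwise. For $m_k\to\infty$ this follows from theorem 5.3, which holds along subsequences by the same proof. So let $m_k=m$.

If $\eta=0$, then $\log n_k=o(k)$. The experiments $\mathcal E^k$ and $\mathcal F^k$ are 2-equivalent, so lemma 2.4 gives, for every prior,
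$$H_b(\mathcal E^k,\lambda)\le\mathbb E_{\mathcal E^k}K=\mathbb E_{\mathcal F^k}K\le n_kH_b(\mathcal F^k,\lambda).$$
With lemma 2.2 this shows that $\Delta_k\to0$.

If $\eta>0$, apply proposition 5.2 with $\rho=q=1/2$. Let $x$ be the minimum of $1/2$ and $2\eta\log m/\log(m^2/\gamma)$. By (13),
$$\liminf_k\Delta_k\ge\tfrac12e^{h(x)}-\tfrac12-7\gamma.$$
For small $\gamma$ this is positive, because $x$ is at least of order $1/\log(1/\gamma)$. *q.e.d.*

For exponentially many parameters the uncertainty disappears as $m\to\infty$, but very slowly.

**Corollary 5.5** *Fix $R>0$, and let $n_k=\lfloor e^{Rk}\rfloor$ and $m_k=m$. For each of the three losses, both $\liminf_k\Delta_k$ and $\limsup_k\Delta_k$ equal*
$$(1+o(1))\,\frac{R\log\log m}{2\log m}\qquad\text{as }m\to\infty.$$

Proof: Fix $\zeta\in[\frac34,1)$ and put $\eta=R/(2\zeta^3\log m)$. Consider a cluster point $(\rho_0,\rho_1)$, choose priors satisfying (14), and let $\rho=\rho_0+1/m$. If $\rho\ge1-\max(\eta,1/\log m)$, then $\rho_1-\rho_0\le O(1/\log m)$. Otherwise theorem 5.1 applies for large $m$ and gives
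$$\rho_1\le e^{1/\log m+h(\eta)}\rho^{1-\eta}\le e^{1/\log m+h(\eta)}(\rho+\eta).$$
In both cases $\rho_1-\rho_0\le h(\eta)+O(1/\log m)$, uniformly in $\rho_0$. Since $h(\eta)\sim\eta\log\log m$, letting $\zeta\uparrow1$ proves the upper bound.

For the lower bound fix $\rho\in(0,1)$ and apply proposition 5.2 with $q=1-\rho$ and $\gamma=1/\log m$. With $x=R/\log(m^2\log m)$ we obtain
$$\liminf_k\Delta_k\ge\Lambda_x(\rho)-\rho-7\gamma=\rho\,h(x)+O(1/\log m).$$
Here $h(x)\sim R\log\log m/(2\log m)$, and $\rho$ may be taken arbitrarily close to 1. *q.e.d.*

**Remark 5.6** The product structure is essential, as one expects from [10]. Suppose that $T=\lfloor(n-1)/m^2\rfloor\ge2$. Apply lemma 3.2 with $\gamma=1/T$ and multiply all nodes by $T$. This gives two laws on $\{0,\dots,n-1\}$. Draw a number $d$ from one of them, and observe the set formed by the true parameter and $d$ uniformly chosen others.

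The trace of this set on $J$ is sufficient for the restriction to $J$. Its conditional probabilities are polynomials in $d$ of degree at most $|J|-1$. So the two experiments are $m$-equivalent. Yet their Bayes risks under the uniform prior, which equal their minimax risks, are at least $1/2$ and at most $7/T$. For $n=\lfloor e^{Rk}\rfloor$, the rates of general sequences thus remain undetermined even if $m=\lfloor e^{rk}\rfloor$ with $0<r<R/2$.

**Example.** Let $n_k=k^k$ and $m_k=k$. Then $\eta=1/2$, and $\Lambda_{1/2}(\rho)=2\sqrt{\rho(1-\rho)}$ for $\rho\le1/2$. If the capacity gap of $\mathcal F_k^k$ has rate $0.1$, then that of $\mathcal E_k^k$, for $m_k$-equivalent $\mathcal E_k$, has rate at most $0.6$, and some pairs attain this value. The table gives the corresponding sharp bound for other $\eta$.

| $\eta$ | 0 | 0.1 | 0.25 | 0.5 | 0.75 | 0.9 |
|---|---|---|---|---|---|---|
| $\Lambda_\eta(0.1)$ | 0.100 | 0.172 | 0.304 | 0.600 | 0.912 | 1.000 |

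For fixed $m$ and $R$ we have not determined the joint range itself. Corollary 5.5 gives only its largest distance from the diagonal, asymptotically in $m$.
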